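# Sample Amplification in One Pass: Increasing Dataset Size without Remembering the Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axelrod, Garg, Sharan and Valiant showed that $n$ draws from an unknown distribution on $k$ symbols can be turned into $n+\Theta(n/\sqrt k)$ points that pass for independent draws. We ask how many bits an amplifier must hold while it does this, if it reads its input once and writes its output in order. We show that the memory needed to add $r=O(n/\sqrt k)$ points is, up to factors polylogarithmic in $n$,
$$1+\min\{r^3k/n^2,\ rk/n\}.$$
In particular, $\tilde O(\sqrt k)$ bits suffice for amplification of the optimal order at every sample size, although describing the distribution to constant accuracy takes $\Omega(k)$ bits. For $r>\sqrt n$ the upper bound comes from a new kind of amplifier. It watches a small, changing set of symbols at many time scales, and each scale cancels the traces left by the finer ones. Gaussians allow no such saving: adding a single point in $d$ dimensions takes $\Omega(d)-O(\log n)$ bits.

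## 1 Memory, Learning, and Sample Amplification

How much of what it has seen must an amplifier remember? Axelrod, Garg, Sharan and Valiant [1] showed that a dataset can be enlarged convincingly even when it is too small to reveal the distribution behind it. They measure the amplifier's knowledge by its number of samples. We measure it by the number of bits the amplifier holds at any one time.

The two measures can behave very differently. Once the input is large enough for learning, the known procedures for discrete distributions do learn: they draw the new points from an accurate empirical distribution. One might expect that a long stream can only be amplified optimally in this way. We show that it can be amplified optimally by a machine that is far too small to hold even a rough description of the distribution.

### 1.1 Formal Problem Definition

**Definition 1.** An *$S$-bit streaming procedure* has a state in $\{0,1\}^S$. At step $t=1,\dots,n$ it reads $x_t$. It then chooses a new state and a finite, possibly empty, string to append to a write-only output. The choice is an arbitrary randomized function of $t$, $x_t$ and the old state.

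The procedure is an *$(n,m)$ amplifier* for a class $\mathcal C$ if, for every $D\in\mathcal C$, its output on input drawn from $D^n$ is within total variation distance $1/3$ of $D^m$.

This is the definition of [1] with a memory bound added. As usual for branching programs, only the memory carried between steps is charged. We write $m=n+r$, and we let $S(n,k,r)$ be the least memory of an $(n,n+r)$ amplifier for all distributions on $[k]$. The output is compared with $D^m$ as a sequence, so the verifier (the test that knows $D$) sees when each point was written.

**Example 1.** Let $D$ be uniform on an unknown half of $[k]$, and suppose the amplifier can store one symbol. To add $r$ points, it can hold each of $r$ symbols for up to $w=n/r$ steps and then repeat it. In a true sample, the number of repeats at distance at most $w$ fluctuates by about $\sqrt{nw/k}$. The added repeats should go unnoticed while $r$ is below this, which suggests $r\approx(n^2/k)^{1/3}$. Our results show that with polylogarithmic memory this is essentially optimal for $\sqrt k\ll n\le k^2$, and that for larger $n$ one can do polynomially better.

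### 1.2 Summary of Results

Amplification is impossible beyond $r=O(n/\sqrt k)$ with any amount of memory [1]. Our main result determines the memory throughout the feasible range.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all $k\ge2$ and $1\le r\le cn/\sqrt k$. With $M=\min\{r^3k/n^2,\ rk/n\}$,*
$$\Omega(M)-O(\log n)\ \le\ S(n,k,r)\ \le\ O\big((1+M)\log^9n\big).$$
*For $r\le\sqrt n$, the factor $\log^9 n$ can be replaced by $\log n$.*

Equivalently, up to polylogarithmic factors, $S\ge\operatorname{polylog}n$ bits buy
$$r=\min\Big\{\frac n{\sqrt k},\ \max\Big\{\Big(\frac{n^2S}{k}\Big)^{1/3},\ \frac{nS}{k}\Big\}\Big\}$$
extra points. At the optimal order $r=cn/\sqrt k$, the memory is $\tilde\Theta(\min\{n/\sqrt k,\sqrt k\})$, so it essentially stops growing once $n$ reaches $k$. A one-pass implementation of resampling and shuffling [1, 2] uses $\tilde\Theta(\min\{n/\sqrt k,k\})$ bits, which is quadratically more for $n\ge k^{3/2}$.

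Discrete distributions and Gaussians have matching amplification rates in [1], with $d$ in the role of $k$. Memory separates them.

**Theorem 2.** *Let $\mathcal C=\{N(\mu,I_d):\|\mu\|\le4\sqrt d\}$. For $1\le r\le cn/\sqrt d$, there is an $(n,n+r)$ amplifier for $\mathcal C$ with $O(d\log(nd))$ bits. Every amplifier with $r\ge1$ needs $\Omega(d)-O(\log n)$ bits.*

### 1.3 Open Directions

**Faster and smaller amplifiers.** We have not optimized the logarithms in Theorem 1, and we make no claim about running time.

> *Can optimal amplification be achieved with $O(\sqrt k\log n)$ bits and polylogarithmic time per point?*

**Other classes.** Our algorithm exploits the fact that each sample involves just one of the $k$ symbols. A Gaussian sample involves all $d$ parameters at once.

> *Which classes can be amplified optimally with less memory than it takes to describe one of their members?*

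### 1.4 Related Work

Sample amplification was introduced in [1]. Axelrod, Garg, Han, Sharan and Valiant [2] developed general upper and lower bounds. They also identified the problem with computing a Le Cam distance between sample sizes, a quantity studied in [3]. Recent work treats parities and stabilizer states [4] and applies discrete amplification to data-dependent estimation [5]. We know of no earlier study of the amplifier's memory.

Trade-offs between memory and samples are known for learning [6, 7] and for testing discrete distributions [8]. Our machines have long outputs, and the counting step in our lower bounds follows the method of Borodin and Cook [9] for such machines. We combine it with a windowed form of the distinct-elements verifier of [1].

Our first algorithm runs the resampling scheme of [1] on blocks and analyzes each block with the shuffling bound of [2]. The second borrows telescoping across scales from multilevel Monte Carlo [10] and its randomized form [11]. The idea of choosing a hidden drift that vanishes in the observer's filtration appears for Brownian motion in [12]. Poisson thickening [13] also raises the rate of a Poisson process, but there the rate is known and the constraint is a lack of randomness.

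## 2 Algorithms and Proof Overview

### 2.1 Discrete Distributions

**Adding at most $\sqrt n$ points.** Here it is enough to work on one block at a time.

> **Algorithm 1** (with $B$ blocks). Let $h=\lfloor n/(2B)\rfloor$ and $q=\lceil r/B\rceil$. For each of $B$ consecutive blocks of $2h$ inputs:
> 1. Copy the first $h$ inputs to the output, and store $q$ independent draws from their empirical distribution.
> 2. Copy the next $h$ inputs, interleaving the stored symbols at uniformly random positions.
>
> Copy any remaining inputs. Stop once $m$ symbols have been written.

The errors of the blocks add up, which limits $B$ to about $n^2/(r^2k)$. The memory is then about $r^3k/n^2$.

**Intuition for adding more.** Give the inputs random arrival times. Each symbol then arrives as an independent Poisson process, and we must raise its unknown rate $\lambda$ to $(1+\delta)\lambda$, where $\delta\approx r/n$. With an estimate $\hat\lambda$ we could insert points at rate $\delta\hat\lambda$. But we can afford to watch only a fraction $f\approx\delta\operatorname{polylog}n$ of the symbols at a time.

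Inserting at rate $\delta\hat\lambda/f$ for the watched symbols is correct on average. On a long interval, however, those symbols stand out, and on a short interval $\hat\lambda$ is inaccurate. So let $\hat\lambda_j$ be an estimate from an interval of length $w_j$, with the lengths doubling, and make scale $j$ responsible only for the difference $\delta(\hat\lambda_j-\hat\lambda_{j-1})$. Even after multiplication by $1/f$, this moves the count on such an interval by only about $(\delta/f)\sqrt{\lambda w_j}$. That is a small fraction of a standard deviation.

A verifier could still add up these small traces over many intervals. We therefore let each scale compute the entire error left by the finer scales, as it appears to an observer of the output, and cancel that error. The computation uses $\hat\lambda_j$ in place of $\lambda$. The heart of the proof is that the error remains $O(\delta)$-Lipschitz in the unknown rate through all $\log n$ scales. At the top scale it is then only about $\delta|\hat\lambda-\lambda|$, as if we had watched every symbol throughout.

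**Algorithm and upper bound.** Let $C_0$ be a large constant, and set
$$\delta=200r/n,\qquad J=\lceil\log_2n\rceil,\qquad L=C_0\log n,\qquad f=\delta L^4 .$$
Consider one symbol, with time running over $[-1,1)$. For $1\le j\le J$, the *level-$j$ intervals* are the dyadic subintervals of $[0,1)$ of length $w_j=2^{j-J}$. The *root* is $[0,1)$.

Let $y$ be the set of times at which the symbol is output. For an interval $I=[a,a+w)$, let $N_I=|y\cap[a-w,a)|$. Put $\hat\lambda_I=N_I/w$ if $a=0$, and $\hat\lambda_I=N_I/((1+\delta)w)$ otherwise. Call $I$ *ready* if $N_I\ge400L$.

For a hypothetical input rate $\theta>0$, we define rates $\alpha_j(t;\theta)$ and their errors
$$\varepsilon_j(t;\theta)=\alpha_j(t;\theta)-(1+\delta)\theta .$$
Start with $\alpha_0=\theta$. For $j\ge1$, let $I=[a,a+w_j)$ be the level-$j$ interval containing $t$. If $I$ is not ready, set $\alpha_j=\alpha_{j-1}$. Otherwise, writing $b^\pm=\max\{\pm b,0\}$, set
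$$
\begin{aligned}
b_j(t)&=-\varepsilon_{j-1}(t;\hat\lambda_I)/f,\quad\text{clipped to }[-\hat\lambda_I/2,\ \hat\lambda_I/2],\\
\beta_j(t;\theta)&=\theta\,\big(1-b_j^-(t)/\hat\lambda_I\big)+\delta\hat\lambda_I+b_j^+(t),\\
\ell_j(t;\theta)&=\sum_{s\in y\cap[a,t)}\log\frac{\beta_j(s;\theta)}{\alpha_{j-1}(s;\theta)}-\int_a^t(\beta_j-\alpha_{j-1})(s;\theta)\,ds,\\
\pi_j&=\frac{fe^{\ell_j}}{1-f+fe^{\ell_j}},\qquad \alpha_j=\pi_j\beta_j+(1-\pi_j)\alpha_{j-1}.
\end{aligned}\tag{1}
$$
All of these depend only on the output before time $t$. The rates $\alpha_j$ and $\beta_j$ are at least $\theta/2$.

> **Algorithm 2** (run independently for each symbol).
> 1. *Mark* each interval independently with probability $f$. On $[-1,0)$, copy the input.
> 2. At time $t\ge0$, if no interval containing $t$ is both marked and ready, copy the input.
> 3. Otherwise let $I$ be the largest such interval, and let $j$ be its level. Delete an input arriving at $t$ with probability $b_j^-(t)/\hat\lambda_I$, and copy it otherwise. Insert new points at rate $\delta\hat\lambda_I+b_j^+(t)$.
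> 4. If the root is marked but not ready, then with probability $\delta N_{\rm root}/f$ insert one extra point at a uniform time in $[0,1)$.

Step 4 takes care of rare symbols. Memory is spent only on marked intervals.

**Lower bound.** Let $D$ be uniform on a random half of $[k]$. Within a window of $w$ outputs, an $S$-bit machine can safely write only about $S$ distinct symbols that it did not read during that window. The verifier adds up the distinct symbols over all windows, and this sum fluctuates by about $\sqrt{nw/k}$. Hence $r\lesssim Sn/w+\sqrt{nw/k}$ for every $w\lesssim k$. Optimizing $w$ gives both branches of $M$.

### 2.2 Gaussian Distributions

The amplifier of [1] can be run with two vectors of memory. Conversely, some step of any amplifier writes two points after reading one. Their average must be much closer to $\mu$ than one sample allows, and the missing $\Omega(d)$ bits have to come from the state.

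## 3 Proofs: Gaussian Distributions

This section proves Theorem 2. Here and in Section 4.3, the lower bounds condition on the amplifier's coins, so that each step is a deterministic function of $t$, $x_t$ and the state.

### 3.1 Upper Bound

The procedure of [1, Section 3.1] draws independent $\xi_1,\dots,\xi_r\sim N(0,I)$. It outputs the points $x_i-\frac1n\sum_j\xi_j$, followed by the points $\bar x+\xi_j$, and its error is $O(r\sqrt d/n)$. To run it in one pass, draw $\sum_j\xi_j$ first and maintain the running sum of the inputs. At the last step, draw the $\xi_j$ conditionally on their sum.

Now add independent $N(0,\tau^2I)$ noise to each output, with $\tau=1/(nd)$. This increases the error by $O(\tau^2\sqrt{md})$. Store the two vectors with $O(\log(nd))$ bits per coordinate. Outside an overflow event of probability $O(1/n)$, rounding moves the whole output by at most $\tau/n$ in Euclidean norm. Because of the added noise, this costs $O(1/n)$ in total variation. The total error is below $1/3$ when $c$ is small, since $n\ge1/c$. ∎

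### 3.2 Lower Bound

The verifier checks that, among the first $n+1$ outputs, every two consecutive points have their average within $\sqrt{0.6d}$ of $\mu$. By $\chi^2$ tail bounds, true samples fail with probability at most $ne^{-c'd}$ for a constant $c'>0$.

Draw $\mu\sim N(0,9I)$. This falls outside the class with probability at most $e^{-c'd}$. Fix a step $t$ and a state. If at least two points are written, the average of the first two is a function of $x_t$. Given $x_t$, we have $\mu\sim N(0.9x_t,0.9I)$. So this average is within $\sqrt{0.6d}$ of $\mu$ with probability at most $\Pr[0.9\chi^2_d\le0.6d]\le e^{-c'd}$.

Some step writes two of the first $n+1$ outputs. By a union bound, the amplifier passes with probability at most $n2^Se^{-c'd}$. Validity therefore requires $(n2^S+n+1)e^{-c'd}\ge2/3$, which is the claimed bound. ∎

## 4 Proofs: Discrete Distributions

Theorem 1 follows from Propositions 1, 2 and 3. Throughout, $1\le r\le cn/\sqrt k$ with $c$ small. In particular $n$ is large and $k\le n^2$.

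### 4.1 Upper Bound by Blocks

**Proposition 1.** *$S(n,k,r)=O\big((1+r^3k/n^2)\log n\big)$. Also $S(n,k,r)=O(k\log n)$.*

*Proof.* Fix a block and condition on its first half. Let $\hat D$ be the empirical distribution of that half, and let $\chi^2=\chi^2(\hat D\|D)$. The remaining $h+q$ outputs of the block have density
$$\mathbb E_T\prod_{i\in T}\frac{\hat D(z_i)}{D(z_i)}$$
with respect to $D^{h+q}$, where $T$ is a uniform $q$-subset of $[h+q]$. As in [2], the second moment of this density is
$$\mathbb E_{T,T'}(1+\chi^2)^{|T\cap T'|}\le(1+q\chi^2/h)^q,$$
by Hoeffding's comparison of sampling with and without replacement [14]. The KL divergence is at most the logarithm of the second moment, and so at most $q^2\chi^2/h$.

We have $\mathbb E\chi^2\le k/h$, and the blocks are independent. For $B\le r$, the total divergence is therefore at most
$$Bq^2k/h^2\le64Br^2k/n^2 .$$
By Pinsker's inequality, Algorithm 1 is valid whenever $1\le B\le\min\{r,\ n^2/(300r^2k)\}$.

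The algorithm stores $q$ preselected positions, $q$ symbols and $O(1)$ counters, which also suffice to interleave online. The largest valid $B$ gives the first bound. For the second, take $B=1$, store the $k$ counts, and draw each new symbol when it is needed. ∎

### 4.2 Upper Bound by Cancellation across Scales

**Proposition 2.** *If $r\ge\sqrt n$, then $S(n,k,r)=O\big((1+rk/n)\log^9n\big)$.*

If $\delta>L^{-6}$, this follows from the second bound of Proposition 1. So assume $\delta\le L^{-6}$, that is, $f\le L^{-2}$. In Lemmas 1–3, implicit constants do not depend on $C_0$, and we take $C_0$ large compared with them. In particular $L\ge J$.

We use standard facts about point processes; see [15] for (a) and (b), and [16] for (c). Intensities are predictable with respect to the history of the process itself.

**Fact 1.**

(a) A process of intensity $\gamma$ has likelihood proportional to $\prod_{s\in y}\gamma(s)\,e^{-\int\gamma}$. The intensity of a mixture of two processes is the posterior average of their intensities.

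(b) Its KL divergence from a Poisson process of rate $\nu$ is $\mathbb E\int(\gamma\log(\gamma/\nu)-\gamma+\nu)\le\mathbb E\int(\gamma-\nu)^2/\nu$.

(c) If $y$ is Poisson of rate $\nu$ and $H$ is predictable with $|H|\le1$, then
$$\Pr\Big[\sup_{a\le t\le a+w}\Big|\int_a^tH\,(dy-\nu\,ds)\Big|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2(\nu w+x)}\Big).$$

Fix a symbol whose input is Poisson of rate $\lambda\in(0,n]$, and put $\nu=(1+\delta)\lambda$. Let $Q$ be the law of its output. Let $P$ be the target law: Poisson with rate $\lambda$ on $[-1,0)$ and rate $\nu$ on $[0,1)$.

**Lemma 1.** *If the root is ready, then the output has intensity $\alpha_J(t;\lambda)$ on $[0,1)$.*

*Proof.* Let $I$ be a level-$j$ interval. Condition on the inputs and outputs before $I$, and on the event that no larger interval containing $I$ is marked and ready. We show by induction that the output on $I$ has intensity $\alpha_j(\cdot\,;\lambda)$.

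The marks of $I$ and its subintervals have had no effect so far, so they keep their prior law. If $I$ is unmarked or not ready, the intensity on $I$ is $\alpha_{j-1}$. For $j=1$ this holds because the input is copied, and for $j>1$ it follows from the induction hypothesis on each half of $I$. If $I$ is marked and ready, the intensity is $\beta_j$.

For ready $I$, Fact 1(a) shows that $\ell_j$ is the log-likelihood ratio of these two cases. So $\pi_j$ is the posterior probability of a mark, and the mixture has intensity $\alpha_j$. ∎

**A norm for each level.** For $0\le j\le J$, with $w_0=2^{-J}$, let
$$\sigma_j=\min\Big\{\lambda/10,\ \sqrt{\lambda L/w_j}\Big\}.$$
Then $\sigma_0=\lambda/10$ and $\sigma_j\le\sigma_{j-1}\le\sqrt2\,\sigma_j$. Let $\Theta_j$ consist of $\lambda$ together with all $\theta$ within $\sigma_j$ of $\lambda$ such that $\theta$ or $(1+\delta)\theta$ is an integer. This set has $O(n)$ elements, and it contains every estimate $\hat\lambda_I$ that lies within $\sigma_j$ of $\lambda$. For a function $F$ on $\Theta_j$, define
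$$[F]_j=\max_{\theta\in\Theta_j\setminus\{\lambda\}}\frac{|F(\theta)-F(\lambda)|}{|\theta-\lambda|},\qquad\|F\|_j=|F(\lambda)|+\sigma_j[F]_j,$$
where an empty maximum is $0$. We have $\max|F|\le\|F\|_j$ and $[FG]_j\le[F]_j|G(\lambda)|+\|F\|_j[G]_j$. Hence $\|FG\|_j\le\|F\|_j\|G\|_j$, and power series can be bounded term by term in this norm.

**Good paths.** Put $G_j=\log(\beta_j/\alpha_{j-1})$ on ready level-$j$ intervals, and $G_j=0$ elsewhere. Put $\eta_j=\sigma_j/(\lambda L^3)$. Call $y$ *good* if the following hold for every level $j$ and every level-$j$ interval $I=[a,a+w_j)$.

- **(G1)** $|\hat\lambda_I-\lambda|\,w_j\le\max\{\sqrt{\lambda w_jL},\,L\}$.
- **(G2)** If $\lambda w_j\ge100L$, then $\sup_{t\in I}\big|\int_a^tH\,(dy-\nu\,ds)\big|\le\sqrt{\lambda w_jL}$ for each $H$ obtained by clipping one of the following to $[-1,1]$:
$$\frac{G_j(s;\lambda)}{\eta_j},\qquad\frac{\sigma_j}{\eta_j}\cdot\frac{G_j(s;\theta)-G_j(s;\lambda)}{|\theta-\lambda|}\quad(\theta\in\Theta_j\setminus\{\lambda\}).$$

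These are $O(n^2)$ conditions. By Fact 1(c), each fails under $P$ with probability at most $2e^{-L/6}$. So $P(\text{not good})\le n^{-10}$.

Condition (G1) has three consequences.

- **(i)** If a level-$j$ interval $I$ is ready, then $\lambda w_j\ge100L$. Hence $\sigma_j=\sqrt{\lambda L/w_j}$ and $\hat\lambda_I\in\Theta_j$.
- **(ii)** If it is not ready, then $\lambda w_j\le500L$. Hence $\lambda\le23\sigma_j$.
- **(iii)** If the root is not ready, then no interval is ready. Indeed $\lambda\le500L$, so every other interval has $\lambda w_j\le250L$ and $N_I<400L$.

The next lemma is the main estimate. Define $\Lambda_0=1$ and
$$\Lambda_j=\Lambda_{j-1}\Big(1+\frac{40\sigma_j}{\lambda}\mathbf 1\{\lambda w_j\ge100L\}+\frac1L\Big).$$
The ratios $\sigma_j/\lambda$ that occur here are at most $1/10$ and decay geometrically with ratio $2^{-1/2}$. Since $J\le L$, it follows that $\Lambda_J\le e^{15}$.

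**Lemma 2.** *On a good path, for all $0\le j\le J$ and $t\in[0,1)$,*
$$[\varepsilon_j(t;\cdot)]_j\le\Lambda_j\delta,\qquad|\varepsilon_j(t;\lambda)|\le\Lambda_j\delta\lambda.\tag2$$
*If $j\ge1$ and the level-$j$ interval $I$ containing $t$ is ready, then also*
$$|\varepsilon_j(t;\lambda)|\le\Lambda_j\delta\,|\hat\lambda_I-\lambda|+\delta\sigma_j/L\le2\Lambda_j\delta\sigma_j.\tag3$$

*Proof.* We use induction on $j$. The base case holds because $\varepsilon_0=-\delta\theta$. If $I$ is not ready, then $\varepsilon_j=\varepsilon_{j-1}$ and $\Theta_j\subseteq\Theta_{j-1}$, so (2) is inherited.

Now let $I=[a,a+w)$ be ready. We drop the subscripts $j$ and $I$, and write $\alpha=\alpha_{j-1}$ and $\varepsilon=\varepsilon_{j-1}$. All bounds below hold at every time in $I$.

*Step 1: the incoming error.* If the current level-$(j-1)$ interval is ready, apply (3). Otherwise apply (2), together with (ii) or with $\sigma_0=\lambda/10$. In either case $|\varepsilon(\lambda)|\le23\Lambda_{j-1}\delta\sigma_{j-1}$. Therefore
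$$|\varepsilon(\hat\lambda)|\le\|\varepsilon\|\le34\Lambda_{j-1}\delta\sigma.\tag4$$
So $\varepsilon(\hat\lambda)/f=O(\sigma/L^4)$, and the clipping in (1) is inactive. Let $\varphi(\theta)=1$ if $b\ge0$, and $\varphi(\theta)=\theta/\hat\lambda$ if $b<0$. Then
$$\beta-(1+\delta)\theta=\delta(\hat\lambda-\theta)-\varepsilon(\hat\lambda)\,\varphi/f.\tag5$$
Here $\varphi(\hat\lambda)=1$, $\|\varphi\|\le2$ and $[\varphi]\le1/(0.9\lambda)$.

*Step 2: the mark is nearly invisible.* By (4) and (5), $\|\beta-\alpha\|=O(\sigma/L^4)$. Also $\alpha-\nu=(1+\delta)(\theta-\lambda)+\varepsilon$ has norm at most $2\sigma\le\nu/5$, so $\|1/\alpha\|\le2/\nu$. Thus $u=(\beta-\alpha)/\alpha$ satisfies $\|u\|=O(\sigma/(\lambda L^4))$.

It follows that $G=\log(1+u)$ has $\|G\|\le\eta$, so the clipping in (G2) is inactive too. Write
$$\ell(t)=\int_{[a,t)}G\,(dy-\nu\,ds)+\int_a^t\Big[\nu\big(\log(1+u)-u\big)+(\nu-\alpha)u\Big]ds.$$
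By (G2), the first term has norm at most $2\eta\sqrt{\lambda wL}=2L^{-2}$. The second has norm $O\big(w\sigma^2/(\lambda L^4)\big)=O(L^{-3})$. Since $\pi/f=e^\ell/(1+f(e^\ell-1))$, we obtain
$$\|\pi/f-1\|=O(L^{-2}).\tag6$$

*Step 3: cancellation.* By (1) and (5),
$$\varepsilon_j=\varepsilon-\varepsilon(\hat\lambda)\varphi+R,\qquad R=\pi\big(\delta(\hat\lambda-\theta)-\varepsilon\big)-(\pi/f-1)\,\varepsilon(\hat\lambda)\varphi .$$
By (4), (6) and $f\le L^{-2}$, we have $\|R\|=O(\delta\sigma/L^2)$, so $\|R\|\le\delta\sigma/L$. Hence
$$[\varepsilon_j]\le\Lambda_{j-1}\delta+\frac{34\Lambda_{j-1}\delta\sigma}{0.9\lambda}+\frac\delta L\le\Lambda_j\delta .$$
At $\theta=\hat\lambda$ the first two terms of $\varepsilon_j$ cancel, so $|\varepsilon_j(\hat\lambda)|\le\delta\sigma/L$. These two bounds give (3). The second part of (2) follows because $2\sigma\le\lambda$. ∎

We now bound the squared Hellinger distance $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

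**Lemma 3.** *$\mathsf H^2(P,Q)\le O(\delta^2)+n^{-5}$.*

*Proof.* Let $N=N_{\rm root}$, which is Poisson with mean $\lambda$ under both laws. Define a law $\tilde Q$ that agrees with $P$ on $[-1,0)$ and continues on $[0,1)$ as follows.

- If $N\ge400L$, use the intensity $\alpha_J(t;\lambda)$, clipped to within $\Lambda_J\delta(|N-\lambda|+\sqrt\lambda)$ of $\nu$.
- If $N<400L$ and $\lambda\le500L$, use a Poisson process of rate $\lambda$, and add one uniform point with probability $\delta N$.
- Otherwise, follow $P$.

On good paths, $Q$ and $\tilde Q$ have the same density. In the first case this follows from Lemma 1 and (3), and in the second from (iii). The third case does not occur on good paths, by (ii). Cauchy–Schwarz on the remaining paths gives
$$\mathsf H^2(P,Q)\le\mathsf H^2(P,\tilde Q)+\sqrt{P(\text{not good})}.$$

We bound $\mathsf H^2(P,\tilde Q)$ conditionally on the path in $[-1,0)$. In the first case, Fact 1(b) and $\mathsf H^2\le D_{KL}$ give the bound $O(\delta^2)\big(1+(N-\lambda)^2/\lambda\big)$.

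In the second case, let $K=|y\cap[0,1)|$. With respect to a Poisson process of rate $\lambda$, the two densities are
$$\tilde q=1+\delta N(K-\lambda)/\lambda\ge\tfrac12,\qquad p=e^{-\delta\lambda}(1+\delta)^K .$$
Under that reference process, $\mathbb E(p-1)^2=e^{\delta^2\lambda}-1$ and $\mathbb E[p\,(K-\lambda)]=\delta\lambda$. So the conditional squared distance is at most
$$\mathbb E(\tilde q-p)^2=\frac{\delta^2(N-\lambda)^2}{\lambda}+e^{\delta^2\lambda}-1-\delta^2\lambda\le\delta^2\Big(1+\frac{(N-\lambda)^2}{\lambda}\Big),$$
using $\delta\lambda\le1$. The lemma follows from $\mathbb E(N-\lambda)^2=\lambda$. ∎

*Proof of Proposition 2.*

**Validity.** Let $n'=n/2-10\sqrt n$. Assign $x_1,x_2,\dots$ to the successive arrivals of a Poisson process of rate $n'$ on $[-1,1)$. By Chebyshev's inequality, more than $n$ inputs are needed with probability at most $1/400$. Run Algorithm 2 for each symbol, and write the first $m$ outputs in time order.

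With an unlimited supply of inputs, the symbols arrive as independent Poisson processes of rates $n'D(i)$. Symbols of rate zero are never output. By Lemma 3 and subadditivity, the joint output is within squared Hellinger distance
$$O(k\delta^2)+kn^{-5}=O(c^2)+n^{-3}$$
of the product of the target laws.

Under that product, the symbols in time order form an i.i.d. sequence from $D$. Its length is an independent Poisson variable with mean $(2+\delta)n'\in[m+29\sqrt n,\ 2n]$, where we used $r\ge\sqrt n$. This length is below $m$ with probability at most $1/400$. Since $D_{TV}\le\sqrt2\,\mathsf H$, the total error is at most $1/4$ for small $c$.

**Number of registers.** Draw the marks of an interval when the preceding interval of its level begins, or at time $-1$ if there is none. Keep a record for each marked pair of a symbol and an interval until that interval ends. At any time at most $2kJ$ pairs are eligible, and the eligible set changes $O(n)$ times. By a Chernoff bound, with probability $1-1/n$ there are never more than $O(kJf+\log n)$ records. Abort if there are more.

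Consider the record of a level-$j$ interval. For each level $i\le j$, it holds the symbol's output counts in the current and preceding windows of length $w_i$. During its own interval it also holds the values $\ell_i(t;\hat\lambda_{I'})$, where $I'$ ranges over the current ready intervals of levels $i'$ with $i\le i'\le j$.

The estimate $\hat\lambda_{I'}$ is known by the time the current level-$i$ interval begins. So by (1), these $O(J^2)$ registers can be updated from one another and the output, and they determine $b_j(t)$. Step 4 needs one more bit, since the time of the extra point can be drawn lazily.

**Precision.** Divide time into cells of length $n^{-4}$. With probability $1-O(n^{-2})$, no cell contains two arrivals. Each step simulates up to the start of the cell containing the next arrival and saves the index of that cell. The next step draws the exact arrival time. Thus the clock takes $O(\log n)$ bits.

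At the end of each step, round the $\ell$-registers to multiples of $2^{-z}$. Until $m$ symbols have been written, all registers have magnitude $n^{O(1)}$. All estimates and rates used in (1) lie in $[1/2,n^{O(1)}]$, with or without rounding, and $1/f\le n$.

The recursion (1) has no feedback within a level: $b_j$, $\beta_j$ and the increments of $\ell_j$ are computed from $\alpha_{j-1}$ and exact counts. Along a fixed output path, the largest error $E_j$ in a level-$j$ quantity therefore satisfies
$$E_j\le n^{O(1)}\big(E_{j-1}+2^{-z}\big),\qquad E_0=0.$$
Some $z=O(\log^2n)$ makes every insertion rate and deletion probability accurate to within $n^{-4}$. The exact and rounded algorithms can then be coupled to agree with probability $1-O((k+n)n^{-4})$.

The total error stays below $1/3$. The memory is
$$O(kJf+\log n)\cdot O(J^2z)=O\big((1+\delta k)\log^9n\big).\qquad∎$$

### 4.3 Lower Bound

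**Proposition 3.** *$S(n,k,r)\ge\Omega(M)-O(\log n)$.*

*Proof.* Let $\kappa=\lfloor k/2\rfloor$, let $A$ be a uniformly random $\kappa$-subset of $[k]$, and let $D$ be uniform on $A$. Put
$$w=\Big\lfloor\frac{\kappa}{1600}\min\Big\{1,\frac{r^2}{n}\Big\}\Big\rfloor,\qquad\Delta=5\sqrt{2mw/\kappa}\le\frac r4,\qquad\psi(u)=\sum_{i=0}^{u-1}\frac1{1-i/\kappa}.$$
If $w=0$, then $M=O(1)$ and there is nothing to prove. Otherwise $1\le w\le n$, and $\psi$ is increasing and $2$-Lipschitz on $\{0,\dots,w\}$.

**The verifier.** Cut the output into $\lceil m/w\rceil$ windows of length $w$, the last possibly shorter. Let $V_b$ be the number of distinct symbols in window $b$. Accept if the output has length $m$, lies in $A$, and satisfies $\sum_b\psi(V_b)\ge m-\Delta$.

Suppose a window contains $u<w$ distinct symbols so far. A fresh draw from $D$ increases its $\psi$-value by $1/(1-u/\kappa)$ with probability $1-u/\kappa$, and by zero otherwise. This increment has mean $1$ and variance at most $2w/\kappa$. By Chebyshev's inequality for the resulting martingale, true samples are accepted with probability at least $24/25$.

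**Symbols the amplifier reads.** Just before $x_t$ is read, assign it to the window in which the next output symbol will fall. This assignment depends only on the past. Let $U_b$ be the number of distinct inputs assigned to window $b$, capped at $w$.

Given $A$, the sum $\sum_b\psi(U_b)$ consists of $n$ increments, each with conditional mean at most $1$ and conditional variance at most $2w/\kappa$. So with probability at least $24/25$,
$$\sum_b\psi(U_b)\le n+\Delta.\tag7$$

**Symbols the amplifier guesses.** Fix a step $t$ and a state, and run the machine from that state on $x_t,x_{t+1},\dots$. Call a written symbol a *guess* if it has not yet been read or written in this run.

Condition on the inputs read so far in the run, and on all earlier guesses lying in $A$. Then $A$ is uniform among the $\kappa$-sets containing these symbols, so the next guess lies in $A$ with probability at most $\kappa/k\le1/2$.

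Let $g=S+\lceil\log_2n\rceil+5$. Take a union bound over all $n2^S$ choices of step and state. With probability at least $31/32$, no run makes $g$ guesses of which the first $g$ all lie in $A$.

Suppose this event holds and the actual output lies in $A$. Consider the actual run from the step that writes the first symbol of window $b$. It makes at most $g-1$ guesses. Apart from its first input, everything it reads before the window is complete is assigned to window $b$. Since also $V_b\le w$, we get $V_b\le U_b+g$, and hence $\psi(V_b)\le\psi(U_b)+2g$.

**Conclusion.** A valid amplifier is accepted with probability at least $24/25-1/3$, which exceeds $1/25+1/32$. So with positive probability it is accepted while both (7) and the bound on guesses hold. On that event,
$$m-\Delta\le n+\Delta+2g\lceil m/w\rceil .$$
As $2\Delta\le r/2$ and $\lceil m/w\rceil\le4n/w$, this gives $g\ge rw/(16n)=\Omega(M)$. ∎

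## References

[1] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020. arXiv:1904.12053.

[2] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Ann. Statist.*, 2024. arXiv:2201.04315.

[3] L. Le Cam. On the information contained in additional observations. *Ann. Statist.*, 1974.

[4] N. Bansal, M. C. Caro, G. Mahajan. Cloning is as hard as learning for stabilizer states. arXiv:2604.15269, 2026.

[5] V. Feldman, S. Kale, M. Majid, K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.

[6] J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

[7] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[8] I. Diakonikolas, T. Gouleakis, D. M. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.

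[9] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.

[10] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[11] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

[12] M. Rásonyi, W. Schachermayer, R. Warnung. Hiding a drift. *Ann. Probab.*, 2009.

[13] O. Gurel-Gurevich, R. Peled. Poisson thickening. *Israel J. Math.*, 2013.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[15] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[16] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, 1995.
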